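# THE SEMIPERIODOGRAM OF A SURFACE

Claude

*Autonomous unpublished manuscript*

Chan, Hall and Poskitt found that the cosine part of the periodogram recovers the fractal index $\alpha$ of a Gaussian curve in cases where the sine part does not. We ask what the cosine part is for a surface seen through a window of irregular shape, and show that it is the expansion in Neumann eigenfunctions of the window. Let the window be any bounded Lipschitz domain in the plane. Let the surface be Gaussian, with stationary increments and spectral density $c|\xi|^{-\alpha-2}\{1+o(|\xi|^{-1})\}$, where $0<\alpha<2$. For log–log regression on the $k$ untapered coefficients below a frequency cutoff, we prove that $k^{1/2}(\hat\alpha-\alpha)$ is asymptotically normal with variance $2\pi^2$. Its asymptotic mean is an explicit function of $\alpha$ multiplied by the isoperimetric ratio of the window, and so can be removed. A Whittle-type version has variance 8. For stationary surfaces, the Dirichlet expansion departs from the power law by a larger order, for every $\alpha$. The limit laws persist for $n$ evenly scattered observations if $k=o(n^{2/3})$.

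*Key words and phrases.* Aliasing, edge effect, fractal index, Gaussian random field, Lipschitz domain, Neumann Laplacian, semiperiodogram.

## 1. Introduction.

**1.1. General motivation.** Chan, Hall and Poskitt (1995) estimate the roughness of a surface from a transect $X$, recorded on $(-1,1)$. They show that, at frequencies $\omega=2\pi j$, the cosine coefficient of $X$ has variance of order $\omega^{-\alpha-1}$ for every fractal index $0<\alpha<2$. The variance of the sine coefficient is instead of order $\omega^{-2}$ once $\alpha>1$. They therefore discard the sines, and call what remains the semiperiodogram.

Suppose now that the surface itself is recorded. The usable region may be a disc, the face of a washer or an image with blemishes cut out. Such a window has no evident cosine part. Does it nevertheless have a semiperiodogram, and if so, how does its shape affect the estimate?

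The functions $\cos(2\pi jt)$ have zero derivative at the ends of the interval, whereas the functions $\sin(2\pi jt)$ vanish there. This familiar distinction between Neumann and Dirichlet conditions [see Strang (1999)] makes sense on any window, and suggests a definition. The difficulty is to analyse it. The eigenfunctions have no formula, they do not diagonalize the covariance, and logarithmic regression depends on them individually. Moreover, in the plane the effect of the boundary turns out to be exactly as large as the sampling error.

**1.2. Relationship between fractal and spectral properties.** Throughout, $X$ is a continuous Gaussian field on $\mathbb R^2$ with constant mean, stationary increments and even spectral density $f$:

$$\tfrac12E\{X(x+y)-X(x)\}^2=(2\pi)^{-2}\int\{1-\cos(\xi\cdot y)\}f(\xi)\,d\xi,$$

where $\int\min(1,|\xi|^2)f(\xi)\,d\xi<\infty$. We assume that, for some $c>0$ and $0<\alpha<2$,

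$$f(\xi)=c|\xi|^{-\alpha-2}\{1+o(1)\} \tag{1.1}$$

as $|\xi|\to\infty$. Then $\alpha$ is the fractal index, and the graph of $X$ has dimension $3-\frac12\alpha$ [Adler (1981), Chapter 8]. To describe bias we use the stronger condition

$$f(\xi)=c|\xi|^{-\alpha-2}\{1+o(|\xi|^{-1})\}. \tag{1.2}$$

Fractional Brownian and nondifferentiable Matérn fields satisfy (1.2). Both conditions impose isotropy at high frequencies. Neither requires $f$ to be smooth or to have a parametric form.

**1.3. Summary.** Let $W$ be a bounded, connected, open subset of the plane with Lipschitz boundary. Corners and holes are allowed. Write $|W|$ for its area, $|\partial W|$ for its perimeter and

$$\iota=|\partial W|/(4\pi|W|)^{1/2}$$

for its isoperimetric ratio, which equals 1 for a disc. Our main result is that, under (1.2), the regression estimator based on the $k$ Neumann coefficients below a cutoff satisfies

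$$k^{1/2}(\hat\alpha-\alpha)\to N\{-2b(\alpha)\iota,\;2\pi^2\} \tag{1.3}$$

in distribution. The function $b$ is given at (2.1). Thus the variance is that of independent coefficients, and the window enters the limit only through $\iota$.

Section 2 states this result, together with a comparison with the sine part, an estimator of smaller variance and a theorem for discrete data. Section 3 evaluates the bias, and Section 4 contains the proofs.

**1.4. Other approaches to surface data.** The closest proposal is that of Shaqfa, Choi, Anciaux and Beyer (2024), who extract the Hurst exponent of a rough surface from its Fourier–Bessel expansion on a disc, and examine the choice of boundary condition. For transects, Gneiting, Ševčíková and Percival (2012) study a discrete cosine transform version of the semiperiodogram. Laplace eigenfunctions have also been used to define power-law fields on general domains [van Wyk, Gunzburger, Burkardt and Stoyanov (2014)] and to approximate stationary covariances [Solin and Särkkä (2020)]. We know of no earlier limit law for an estimator of the present type on a planar window, even a disc.

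Fixed-domain spectral methods have generally controlled the boundary by filtering or tapering; see Lim and Stein (2008) and Wu, Lim and Xiao (2013). A taper inflates the variance, by a factor discussed in Castruccio (2026). No such factor appears in (1.3). Under increasing-domain asymptotics, Guyon (1982) showed that the edge bias of the planar periodogram is comparable with the standard error; see also Dahlhaus and Künsch (1987). Result (1.3) is a fixed-domain counterpart with an exact constant.

Estimators based on increments [Davies and Hall (1999), Chan and Wood (2000)] or on the likelihood [Castruccio (2026), Simas and Wallin (2026)] can attain the rate $n^{-1/2}$ from $n$ observations. Our theorem for discrete data requires $k=o(n^{2/3})$ and does not reach that rate.

Brown (1993) and Frank and Larson (2024) obtain perimeter terms for smoothed eigenvalue counts on Lipschitz domains. We borrow Brown's idea of comparing the domain with a half-plane at almost every boundary point. For sharp counts, the classical two-term formula assumes a smooth boundary and a condition on billiard orbits [Ivrii (1980)]. Our cutoff is sharp, but we need neither assumption, because an exact identity cancels the contribution of the interior for each eigenfunction separately.

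## 2. Methodology and basic properties.

**2.1. Introduction and summary.** Section 2.2 defines the cosine and sine parts and compares their expected values. Sections 2.3 and 2.4 give the bias and the limiting distribution of the regression estimator. Section 2.5 treats bias correction, variance reduction and aliasing. The window is fixed, and all limits are taken as a frequency cutoff $\Omega$ tends to infinity.

**2.2. Methodology.** Let $\phi_0,\phi_1,\ldots$ be any real orthonormal basis of $L^2(W)$ consisting of Neumann eigenfunctions. That is,

$$\int_W\nabla\phi_j\cdot\nabla v=\omega_j^2\int_W\phi_jv\qquad\text{for all }v\in H^1(W),$$

where $0=\omega_0<\omega_1\le\omega_2\le\cdots$. For $j\ge1$ put

$$A_j=\int_WX(x)\phi_j(x)\,dx.$$

We call $A_j^2$ the *semiperiodogram* at frequency $\omega_j$. Since $\phi_j$ is orthogonal to constants, $EA_j=0$. Let $k=k(\Omega)$ be the number of $j\ge1$ with $\omega_j\le\Omega$. Define $B_j$, $\omega_j'$ and $k'$ in the same way from the Dirichlet eigenfunctions, indexed by $j\ge1$.

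The edge effect is described by

$$b(\alpha)=1+\frac4\pi M_\alpha\cot\Big(\frac{\pi\alpha}2\Big)\bigg\{\frac{\Gamma(\frac12\alpha+\frac32)}{\Gamma(\frac12\alpha+1)}\bigg\}^2, \tag{2.1}$$

where

$$M_\alpha=\int_0^1\!\int_0^{\pi/2}\frac{t(1-t^\alpha)}{(1-t^2\cos^2\varphi)^{1/2}}\,d\varphi\,dt.$$

**THEOREM 2.1.** *Assume* (1.2). *Then*

$$(ck)^{-1}\sum_{j=1}^k\omega_j^{\alpha+2}EA_j^2=1-b(\alpha)\iota k^{-1/2}+o(k^{-1/2}). \tag{2.2}$$

*Suppose also that $X$ is stationary, with zero mean and covariance $(2\pi)^{-2}\int f(\xi)e^{i\xi\cdot y}d\xi$. Then, for some $C>0$ and all large $\Omega$,*

$$(ck')^{-1}\sum_{j=1}^{k'}(\omega_j')^{\alpha+2}EB_j^2\ge1+C(k')^{(\alpha-1)/2}. \tag{2.3}$$

Thus the average relative error of the sine part diverges when $\alpha>1$, as it does on an interval. For every $\alpha$ it is of larger order than that of the cosine part.

Put $w_j=\log\omega_j-k^{-1}\sum_{l=1}^k\log\omega_l$. Least squares regression of $\log A_j^2$ on $\log\omega_j$ gives the estimator

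$$\hat\alpha=-\Big(\sum_{j=1}^kw_j^2\Big)^{-1}\sum_{j=1}^kw_j\log A_j^2-2.$$

**2.3. Bias.** The mean of $\hat\alpha$ involves the logarithms of the variances, and so is not determined by averages such as (2.2). The edge effect might be carried by about $k^{1/2}$ badly distorted coefficients, or it might be spread thinly over many. These possibilities would give different biases. We shall prove that the second occurs on every Lipschitz window.

**THEOREM 2.2.** *Under* (1.1), *$E\hat\alpha\to\alpha$. Under* (1.2),

$$E\hat\alpha=\alpha-2b(\alpha)\iota k^{-1/2}+o(k^{-1/2}).$$

We have $b>1$ on $(0,1)$ and $b(1)=1$. On $(1,2)$ the quantities $M_\alpha$, $-\cot(\pi\alpha/2)$ and the gamma ratio are positive and increasing, and $b$ decreases strictly to $-\infty$. Hence there is exactly one index, $\alpha_*\approx1.58$, at which the leading bias vanishes, and it is the same for all windows. Rougher surfaces are judged too rough, and smoother ones too smooth. For $\alpha\ne\alpha_*$ and given $k$, the disc has the smallest absolute leading bias.

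**2.4. Variance.** No second-order condition is needed for the random part of the error.

**THEOREM 2.3.** *Under* (1.1), *$k\operatorname{var}(\hat\alpha)\to2\pi^2$, and $k^{1/2}(\hat\alpha-E\hat\alpha)\to N(0,2\pi^2)$ in distribution.*

Theorems 2.2 and 2.3 give consistency under (1.1), and (1.3) under (1.2).

**2.5. Discussion.** The variance may be reduced by the local Whittle method [see Robinson (1995)]. Let $\tilde\alpha$ be the unique solution $s$ of

$$\sum_{j=1}^kw_j\omega_j^{s+2}A_j^2=0.$$

**THEOREM 2.4.** *Under* (1.2), *$k^{1/2}(\tilde\alpha-\alpha)\to N\{-2b(\alpha)\iota,\,8\}$ in distribution.*

The value $8/k$ is the asymptotic Cramér–Rao bound in the idealized model where the $A_j$ are independent $N(0,c\omega_j^{-\alpha-2})$ and $c$ is unknown.

Since $\iota$ is known and $b$ is continuous, the bias can be removed without changing the limiting variance. Under (1.2), the estimators

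$$\hat\alpha+2b(\hat\alpha)\iota k^{-1/2}\qquad\text{and}\qquad\tilde\alpha+2b(\tilde\alpha)\iota k^{-1/2}$$

have limit laws $N(0,2\pi^2)$ and $N(0,8)$. The correction is omitted if the estimate falls outside $(0,2)$.

Finally, suppose $X$ is recorded only at points $t_1,\ldots,t_n$ of $W$. We replace $X$ by $I_hX(x)=\sum_ia_i(x)X(t_i)$, where the measurable, nonrandom weights satisfy, for $x\in W$,

$$\sum_i|a_i(x)|\le C,\qquad a_i(x)=0\ \text{ if }|x-t_i|>h,\qquad I_hp=p\ \text{ for affine }p. \tag{2.4}$$

Here $C$ does not depend on $h$. Such weights exist for small $h$ if every point of $W$ is within a suitable fixed fraction of $h$ from a design point [Wendland (2005), Chapter 3]. An evenly scattered design therefore permits $h\asymp n^{-1/2}$.

**THEOREM 2.5.** *Assume* (1.2) *and* (2.4), *and suppose $k^3h^4\to0$. Then the conclusions of Theorems* 2.2–2.4 *hold for the estimators computed from $I_hX$.*

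When $h\asymp n^{-1/2}$ the condition is $k=o(n^{2/3})$, which does not involve the unknown $\alpha$. The eigenfunctions depend only on the window, and we treat them as known exactly.

## 3. Numerical results.

The figures below evaluate the limit law (1.3); they are not simulations. Table 1 was obtained from (2.1) and the series

$$M_\alpha=\frac{\pi\alpha}2\sum_{m=0}^\infty\binom{2m}m^2\frac{16^{-m}}{(2m+2)(2m+2+\alpha)}.$$

TABLE 1. *The edge constant, and the limiting ratio of bias to standard deviation for $\hat\alpha$ on a disc*

| $\alpha$ | 0.25 | 0.5 | 1 | 1.25 | 1.5 | 1.75 | 1.9 |
|---|---|---|---|---|---|---|---|
| $b(\alpha)$ | 1.27 | 1.23 | 1 | 0.75 | 0.27 | −1.09 | −4.97 |
| Ratio | −0.57 | −0.55 | −0.45 | −0.34 | −0.12 | 0.49 | 2.24 |

For another window the ratio is multiplied by $\iota$. An annulus with radii in the proportion $4:5$ has $\iota=3$. When $\alpha=1$, an uncorrected interval of nominal level 0.95 has limiting coverage about 0.93 on the disc and 0.73 on this annulus. The correction in Section 2.5 restores the nominal level.

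## 4. Proofs.

Take $c=1$, and fix $\rho$ such that $\frac12\le|\xi|^{\alpha+2}f(\xi)\le2$ for $|\xi|\ge\rho/2$. Functions on $W$ are extended by zero, and $\hat v(\xi)=\int v(x)e^{-i\xi\cdot x}dx$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Let $d(x)$ be the distance from $x$ to $\partial W$, and let $W_r=\{x\in W:d(x)\le r\}$. We use the following standard properties of a bounded Lipschitz domain.

- **(W1)** $\int_{\partial W}|v|^2\le C\|v\|\,\|v\|_{H^1(W)}$ [Grisvard (1985), Theorem 1.5.1.10].
- **(W2)** There is an extension operator from $W$ to $\mathbb R^2$ that is bounded in both $L^2$ and $H^1$ [Stein (1970), Chapter VI].
- **(W3)** $\sum_{\omega_j\le\Omega}\phi_j(x)^2\le C\Omega^2$ for $x\in W$ and $\Omega\ge\omega_1$. This follows from the bound $C/t$, for $t\le1$, on the Neumann heat kernel [Davies (1989), Section 2.4].
- **(W4)** Both $k$ and $k'$ are asymptotic to $|W|\Omega^2/(4\pi)$ [see Netrusov and Safarov (2005)].
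- **(W5)** $|W_r|\le Cr$, and hence $\int_W(1+\Omega d)^{-2}\le C/\Omega$.

Put $V_j=\omega_j^{1+\alpha/2}A_j$. The covariance matrix of these variables is $T=T[f]$, where

$$T_{jl}[g]=(\omega_j\omega_l)^{1+\alpha/2}(2\pi)^{-2}\int g\,\hat\phi_j\overline{\hat\phi_l}\,d\xi.$$

For fixed $0<a<1$, put $u_j=\omega_j/\Omega$ and define the block

$$Q=Q(a,\Omega)=\{j:a<u_j\le1\}.$$

It has at most $C\Omega^2$ elements, and is empty if $\Omega<\omega_1$. Unless stated otherwise, matrices are restricted to $Q\times Q$, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ may depend on $W$, $f$ and $a$. Dependence on the parameter $\varepsilon$ below is shown by a subscript.

**4.1. Proofs of Theorems 2.1 and 2.2.** We need six lemmas. The first shows that little power leaks from low frequencies into Neumann coefficients.

**LEMMA 4.1.** *If $|\xi|\le a\Omega/2$, then $\sum_Q|\hat\phi_j(\xi)|^2\le C|\xi|^2\Omega^{-3}$.*

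PROOF. Put $e(x)=e^{-i\xi\cdot x}$, and let $\partial_ne$ be its outward normal derivative. The eigenvalue equation and Green's formula give

$$(\omega_j^2-|\xi|^2)\hat\phi_j(\xi)=\int_{\partial W}\phi_j\,\partial_ne=:\beta_j.$$

The function $v=\sum_Q\bar\beta_j\phi_j$ satisfies $\|v\|_{H^1(W)}\le C\Omega\|v\|$. By (W1),

$$\|v\|^2=\sum_Q|\beta_j|^2=\int_{\partial W}v\,\partial_ne\le C|\xi|\Omega^{1/2}\|v\|.$$

So $\sum_Q|\beta_j|^2\le C|\xi|^2\Omega$. Since $\omega_j^2-|\xi|^2\ge\frac34a^2\Omega^2$, the lemma follows. □

**LEMMA 4.2.** *Under* (1.1), *$\inf_{j\ge1}T_{jj}>0$ and $\|T-I\|_F=o(\Omega)$. Under* (1.2), *$\sum_Q|T_{jj}-1|\le C\Omega$.*

PROOF. Let $v$ be the extension of $\phi_j$ given by (W2), so that $\|v\|\le C$ and $\|\nabla v\|\le C\omega_j$. By Parseval's identity, for any $N>0$,

$$1=\langle\phi_j,v\rangle\le C\Big(\int_{|\xi|\le N\omega_j}|\hat\phi_j|^2\Big)^{1/2}+C/N.$$

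For a large fixed $N$, the integral is therefore bounded away from zero. Its part over $|\xi|\le\rho$ tends to zero as $j\to\infty$, by Lemma 4.1. Hence $\liminf T_{jj}>0$. Each $T_{jj}$ is positive, because $\hat\phi_j$ is analytic and not identically zero. This proves the first assertion.

Choose a smooth radial function $0\le\chi\le1$ that vanishes for $|\xi|\le\frac12$ and equals 1 for $|\xi|\ge1$. For $0<\varepsilon\le a/2$ write $f=f_1+f_2+f_3$, where

$$f_1=|\xi|^{-\alpha-2}\chi\{\xi/(\varepsilon\Omega)\},\qquad f_2=f\,[1-\chi\{\xi/(\varepsilon\Omega)\}].$$

The matrix $T[f_2]$ is nonnegative definite. By Lemma 4.1,

$$\|T[f_2]\|_F\le\operatorname{tr}T[f_2]\le C\Omega^{\alpha-1}\int_{|\xi|\le\varepsilon\Omega}|\xi|^2f\le C(\varepsilon^{2-\alpha}\Omega+\Omega^{\alpha-1}). \tag{4.1}$$

By orthonormality, $T[f_3]$ has operator norm at most $\Omega^{\alpha+2}\sup|f_3|$. So, for fixed $\varepsilon$,

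$$\|T[f_3]\|_F=o(\Omega)\ \text{ under (1.1)},\qquad\sum_Q|T_{jj}[f_3]|=o(\Omega)\ \text{ under (1.2)}. \tag{4.2}$$

Let $K=K_\varepsilon$ be the radial function with Fourier transform $|\xi|^{-\alpha-2}\chi(\xi/\varepsilon)$. This transform and all its derivatives are integrable, so $K$ is bounded and decays faster than any power. Put $K^\Omega(y)=\Omega^2K(\Omega y)$, and define on $W$

$$r_j=K^\Omega*\phi_j-u_j^{-\alpha-2}\phi_j.$$

Then

$$(T[f_1]-I)_{jl}=(u_ju_l)^{1+\alpha/2}\langle r_j,\phi_l\rangle. \tag{4.3}$$

Since $-\Delta\phi_j=\omega_j^2\phi_j$, the mean of $\phi_j$ over a circle with centre $x$ and radius $r<d(x)$ is $J_0(\omega_jr)\phi_j(x)$, where $J_0$ is the Bessel function. Also $\int K^\Omega(y)J_0(\omega_j|y|)\,dy=u_j^{-\alpha-2}$ for $j\in Q$. Circles inside the window therefore contribute nothing to $r_j$:

$$r_j(x)=\int_{|y|\ge d(x)}K^\Omega(y)\{\phi_j(x-y)-J_0(\omega_j|y|)\phi_j(x)\}\,dy. \tag{4.4}$$

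Minkowski's inequality and (W3) now give

$$\Big\{\sum_Qr_j(x)^2\Big\}^{1/2}\le C_\varepsilon\Omega\{1+\Omega d(x)\}^{-2}. \tag{4.5}$$

Put $\delta_j=T_{jj}[f_1]-1$. From (4.3), (4.5), (W3) and (W5),

$$\|T[f_1]-I\|_F^2\le\sum_Q\|r_j\|^2\le C_\varepsilon\Omega,\qquad\sum_Q|\delta_j|\le C_\varepsilon\Omega. \tag{4.6}$$

Combining (4.1), (4.2) and (4.6), and letting $\Omega\to\infty$ and then $\varepsilon\to0$, gives the second assertion. Fixing $\varepsilon=a/2$ gives the third. □

We next magnify the boundary. Locally it is the graph of a Lipschitz function. Call $z\in\partial W$ *regular* if that function is differentiable at $z$; almost every $z$ is regular. At a regular point the sets $W^\Omega=\Omega(W-z)$ approach an open half-plane $H$. They eventually contain any compact subset of $H$, and eventually miss any compact set disjoint from $\bar H$. Choose axes so that $H=\{x_2>0\}$, and write $y^*=(y_1,-y_2)$. Then $\Omega d(z+x/\Omega)\to x_2$ for $x\in H$.

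Let $\Psi$ be the class of bounded real functions on $[0,\infty)$ that vanish on $(1,\infty)$ and have finitely many discontinuities. For $\psi\in\Psi$, let $\kappa_\psi$ be the function on $\mathbb R^2$ with Fourier transform $\psi(|\xi|)$, and put

$$P_\Omega^\psi(x,y)=\Omega^{-2}\sum_{j\ge0}\psi(u_j)\phi_j(z+x/\Omega)\phi_j(z+y/\Omega),$$

$$P^\psi(x,y)=\{\kappa_\psi(x-y)+\kappa_\psi(x-y^*)\}1_H(y).$$

**LEMMA 4.3.** *If $z$ is regular, $x\in H$ and $\psi\in\Psi$, then $P_\Omega^\psi(x,\cdot)\to P^\psi(x,\cdot)$ in $L^2(\mathbb R^2)$, and $P_\Omega^\psi(x,x)\to P^\psi(x,x)$.*

PROOF. We begin with a standard variational argument; compare Mosco (1969). Let $L_\Omega$ and $L$ be the nonnegative Neumann Laplacians of $W^\Omega$ and $H$. Let $G_\Omega$ act on $L^2(\mathbb R^2)$ by restricting to $W^\Omega$, applying $(1+L_\Omega)^{-1}$ and extending by zero. Define $G$ similarly from $L$.

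For real $g\in L^2$, the function $v_\Omega=G_\Omega g$ satisfies

$$\int_{W^\Omega}(v_\Omega\zeta+\nabla v_\Omega\cdot\nabla\zeta)=\int_{W^\Omega}g\zeta,\qquad\zeta\in H^1(W^\Omega).$$

The pair $(v_\Omega,\nabla v_\Omega)$, extended by zero, is bounded in $L^2$. Any weak limit vanishes off $H$, and on $H$ has the form $(v,\nabla v)$ with $v\in H^1(H)$. Take $\zeta\in C_c^\infty(\mathbb R^2)$; the restrictions of such functions are dense in $H^1(H)$, so $v=Gg$. Taking $\zeta=v_\Omega$ shows that the norms of the pairs converge to that of the limit. Hence $G_\Omega\to G$ strongly.

By polynomial approximation, $\Phi(G_\Omega)\to\Phi(G)$ strongly for continuous $\Phi$ on $[0,1]$. The same holds for $\Phi(t)=\psi\{(t^{-1}-1)^{1/2}\}$, with $\Phi(0)=0$. Indeed, its finitely many discontinuities lie in $[\frac12,1]$, where $G$ has no eigenvalue. So there are continuous $\Phi_1,\Phi_2$ with $|\Phi-\Phi_1|\le\Phi_2$ and $\|\Phi_2(G)g\|$ arbitrarily small. Thus $\psi(L_\Omega^{1/2})\to\psi(L^{1/2})$ strongly for every $\psi\in\Psi$.

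Let $g$ be the uniform density on a disc with centre $x$ and radius $r<\min(1,x_2)$. Put $m(u)=2J_1(ru)/(ru)$, which is positive on $[0,1]$. The mean value property gives $P_\Omega^\psi(x,\cdot)=(\psi/m)(L_\Omega^{1/2})g$ for large $\Omega$. Reflection in $\partial H$ gives $P^\psi(x,\cdot)=(\psi/m)(L^{1/2})g$. This proves the first assertion.

For the second, let $\psi_0=1_{[0,1]}$. Then $P_\Omega^\psi(x,x)=\langle P_\Omega^\psi(x,\cdot),P_\Omega^{\psi_0}(x,\cdot)\rangle$, and the same identity holds for $P^\psi$. □

**LEMMA 4.4.** *Suppose $|F_\Omega|\le C(1+\Omega d)^{-2}$ on $W$. Suppose also that $F_\Omega(z+x/\Omega)\to F(x_2)$ for every regular $z$ and every $x\in H$ with $x_2$ outside a fixed finite set. Then*

$$\Omega\int_WF_\Omega\to|\partial W|\int_0^\infty F(\tau)\,d\tau.$$

PROOF. Use a continuous partition of unity. A piece supported away from $\partial W$ contributes $O(\Omega^{-1})$. For a piece $\eta$ supported where $W$ lies above a Lipschitz graph $g$, use the coordinates $(s,g(s)+\tau/\Omega)$. There $\Omega d\ge\tau/C$. By dominated convergence, its contribution tends to

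$$\int\eta(s,g(s))\int_0^\infty F\big[\tau\{1+g'(s)^2\}^{-1/2}\big]\,d\tau\,ds=\int_{\partial W}\eta\;\int_0^\infty F.$$

Sum over the pieces. □

Let $m_j(R)=\int_{W_{R/\Omega}}\phi_j^2$ be the mass of $\phi_j$ near the boundary. By (W3) and (W5), $\sum_Qm_j(R)\le CR\Omega$. The next lemma shows that this total is thinly spread. For nonconcentration estimates on individual eigenfunctions of piecewise smooth domains, see Christianson and Toth (2021).

**LEMMA 4.5.** *For each fixed $R>0$, $\sum_Qm_j(R)^2=o(\Omega)$. For each fixed $\varepsilon$, $\sum_Q\delta_j^2=o(\Omega)$.*

PROOF. Divide $(0,1]$ into $N$ intervals $U$ of equal length, and put $S=W_{R/\Omega}$. Then

$$\sum_{u_j\in U}m_j(R)^2\le\sum_{u_j,u_l\in U}\Big(\int_S\phi_j\phi_l\Big)^2=\Omega^2\int_WF_\Omega,$$

where

$$F_\Omega(x)=1_S(x)\,\Omega^{-2}\int_S\Big\{\sum_{u_j\in U}\phi_j(x)\phi_j(y)\Big\}^2dy\le C1_S(x).$$

At a regular point, the indicator of $\Omega(S-z)$ converges almost everywhere to that of the strip $0<y_2<R$. By Lemma 4.3 with $\psi=1_U$, the hypothesis of Lemma 4.4 holds for $x_2\ne R$, with

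$$F(x_2)=1_{\{x_2<R\}}\int_{0<y_2<R}P^\psi(x,y)^2dy\le4\cdot1_{\{x_2<R\}}\int_{|y_2|<2R}\kappa_\psi(y)^2dy.$$

Let $\lambda_U(s)$ be the length of the section $\xi_1=s$ of the annulus $\{|\xi|\in U\}$. Plancherel's theorem in the first coordinate gives $\int\kappa_\psi(y)^2dy_1\le\int\lambda_U^2$. Moreover, $\lambda_U\le(8/N)^{1/2}$ and $\sum_U\int\lambda_U=\pi$. Summing over $U$ yields

$$\limsup\Omega^{-1}\sum_Qm_j(R)^2\le CR^2N^{-1/2}.$$

Let $N\to\infty$ to obtain the first assertion.

In (4.4), if $x-y\in W$ then $d(x-y)\le2|y|$. So (4.3) and (4.4) give

$$|\delta_j|\le2\int|K(y)|\,m_j(2|y|)\,dy.$$

By the Cauchy–Schwarz inequality,

$$\Omega^{-1}\sum_Q\delta_j^2\le C_\varepsilon\int|K(y)|\,\Omega^{-1}\sum_Qm_j(2|y|)^2\,dy.$$

The integrand tends to zero. Since $m_j\le1$, it is bounded by $C|y||K(y)|$, which is integrable. □

**LEMMA 4.6.** *Assume* (1.2), *and let $\psi\in\Psi$ vanish on $[0,a]$. Then both*

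$$\Omega^{-1}\sum_Q\psi(u_j)(T_{jj}-1)\qquad\text{and}\qquad\Omega^{-1}\sum_Q\psi(u_j)\log T_{jj}$$

*converge to $-(4\pi)^{-1}b(\alpha)|\partial W|\int_0^1\psi$.*

PROOF. *Step 1: reduction to $\delta_j$.* Write $T_{jj}=1+\delta_j+e_j$. By (4.1) and (4.2), $\limsup\Omega^{-1}\sum_Q|e_j|\le C\varepsilon^{2-\alpha}$. Since $T_{jj}$ is bounded away from zero,

$$|\log T_{jj}-(T_{jj}-1)|\le C\min\{|\delta_j+e_j|,(\delta_j+e_j)^2\}\le C(4\delta_j^2+2|e_j|).$$

By Lemma 4.5, each expression in the statement differs from $\Omega^{-1}\sum_Q\psi(u_j)\delta_j$ by at most $C\varepsilon^{2-\alpha}\sup|\psi|+o(1)$.

*Step 2: passage to the half-plane.* Put $\tilde\psi(u)=u^{\alpha+2}\psi(u)$ and $F_\Omega=\Omega^{-2}\sum_Q\tilde\psi(u_j)r_j\phi_j$. Then $\Omega^{-1}\sum_Q\psi(u_j)\delta_j=\Omega\int_WF_\Omega$. By (4.5) and (W3),

$$|F_\Omega|\le C_\varepsilon\sup|\psi|\,(1+\Omega d)^{-2}. \tag{4.7}$$

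At a regular point,

$$F_\Omega(z+x/\Omega)=\int K(x-y)P_\Omega^{\tilde\psi}(x,y)\,dy-P_\Omega^\psi(x,x).$$

By Lemma 4.3 this converges to

$$F(x_2)=\int K(x-y)P^{\tilde\psi}(x,y)\,dy-P^\psi(x,x). \tag{4.8}$$

Lemma 4.4 gives $\Omega\int_WF_\Omega\to|\partial W|\ell_\varepsilon(\psi)$, where $\ell_\varepsilon(\psi)=\int_0^\infty F$. In view of Step 1, the two expressions in the statement have a common limit $|\partial W|\ell(\psi)$, and

$$|\ell(\psi)-\ell_\varepsilon(\psi)|\le C\varepsilon^{2-\alpha}\sup|\psi|. \tag{4.9}$$

By (4.7) and (4.8), $\ell_\varepsilon$ is continuous under bounded, almost everywhere convergence of $\psi$. By (4.9), so is $\ell$. It therefore suffices to evaluate $\ell(\psi)$ for $\psi\in C_c^\infty(a,1)$. In that case $\kappa=\kappa_{\tilde\psi}$ is a radial Schwartz function.

*Step 3: the constant.* Take $x=(0,\tau)$. Since $\kappa_\psi=K*\kappa$,

$$\kappa_\psi(0)=\int_H\{K(x-y)\kappa(x-y)+K(x-y^*)\kappa(x-y^*)\}\,dy.$$

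Substituting into (4.8) gives

$$F(\tau)=\int_H\{K(x-y)-K(x-y^*)\}\kappa(x-y^*)\,dy-\kappa_\psi(0,2\tau).$$

By Fourier inversion, $\int_0^\infty\kappa_\psi(0,2\tau)\,d\tau=(4\pi)^{-1}\int\psi$.

For $s>0$, the Fourier transform of $|y|^s$ equals $q(s)|\xi|^{-s-2}$ away from the origin, where

$$q(s)=-2^{s+2}\sin(\pi s/2)\,\Gamma(1+s/2)^2$$

[Gel'fand and Shilov (1964)]. As $\varepsilon\to0$, the nonnegative function $K(0)-K(y)$ converges to, and is bounded by,

$$(2\pi)^{-2}\int\{1-\cos(\xi\cdot y)\}|\xi|^{-\alpha-2}d\xi=-|y|^\alpha/q(\alpha).$$

Since $|x-y|\le|x-y^*|$, dominated convergence yields

$$\ell(\psi)=-\frac1{q(\alpha)}\int_0^\infty\!\!\int_H\big(|x-y^*|^\alpha-|x-y|^\alpha\big)\kappa(x-y^*)\,dy\,d\tau-\frac1{4\pi}\int\psi.$$

Substitute $y_1=r\cos\theta$, $\tau+y_2=r\sin\theta$ and $\tau-y_2=rv$. Here $0<\theta<\pi$, $|v|<\sin\theta$ and the Jacobian is $r^2/2$. The multiple integral becomes

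$$\int_0^\infty r^{\alpha+2}\kappa(r)\,dr\;\int_0^\pi\!\!\int_0^{\sin\theta}\{1-(\cos^2\theta+v^2)^{\alpha/2}\}\,dv\,d\theta.$$

The first factor equals $(2\pi)^{-1}\int|y|^{\alpha+1}\kappa(y)\,dy=(2\pi)^{-2}q(\alpha+1)\int\psi$. The second equals $2M_\alpha$, by the substitution $(\cos\theta,v)=(t\cos\varphi,t\sin\varphi)$. Therefore

$$\ell(\psi)=-\frac1{4\pi}\Big\{1+\frac{2M_\alpha}\pi\,\frac{q(\alpha+1)}{q(\alpha)}\Big\}\int\psi=-\frac{b(\alpha)}{4\pi}\int\psi.\qquad\square$$

We can now prove the theorems. Partition $\{1,\ldots,k\}$ into the blocks $Q_m=Q(\frac12,2^{-m}\Omega)$, $m\ge0$, which have at most $C4^{-m}\Omega^2$ elements. By (W4), the empirical distribution of $u_1,\ldots,u_k$ converges to the density $2u$ on $(0,1)$. The bound on block sizes shows that the moments of $\log u_j$ also converge. Hence

$$w_j=\log u_j+\tfrac12+o(1),\qquad\sum w_j^2\sim k/4,\qquad|\partial W|\Omega/(4\pi)\sim\iota k^{1/2}, \tag{4.10}$$

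the first relation holding uniformly in $j$. In particular, $|w_j|\le C(m+1)$ on $Q_m$.

Since $A_j$ is normal with zero mean,

$$E\hat\alpha-\alpha=-\sum w_j\log T_{jj}\Big/\sum w_j^2. \tag{4.11}$$

By Lemma 4.2, $|\log T_{jj}|\le C|T_{jj}-1|$. Under (1.1), that lemma and the Cauchy–Schwarz inequality show that $\Omega^{-2}\sum_{Q_m}|T_{jj}-1|$ is at most $C4^{-m}$, and tends to zero for each $m$. Thus (4.11) tends to zero.

Under (1.2), the blocks with $m\ge m_0$ contribute at most $C\Omega\sum_{m\ge m_0}(m+1)2^{-m}$ to either $\sum(T_{jj}-1)$ or $\sum w_j\log T_{jj}$. Apply Lemma 4.6 with $a=2^{-m_0}$, use (4.10), and let $m_0\to\infty$. This gives (2.2). Since $\int_0^1(\log u+\frac12)\,du=-\frac12$, it also gives

$$k^{-1/2}\sum w_j\log T_{jj}\to\tfrac12b(\alpha)\iota,\qquad k^{-1/2}\sum w_j(T_{jj}-1)\to\tfrac12b(\alpha)\iota. \tag{4.12}$$

Theorem 2.2 follows from (4.10)–(4.12).

It remains to prove (2.3). Let primes denote Dirichlet quantities. The Dirichlet heat kernel $p_t$ is dominated by that of the plane, so (W3) holds for the $\phi_j'$. The proofs of (4.2) and (4.6) then apply unchanged, and give

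$$\sum_{Q'}(T_{jj}'-1)\ge\operatorname{tr}T'[f_2]-C\Omega. \tag{4.13}$$

For $|\xi|\le\rho$, let the measure $\nu$ place mass $|\hat\phi_j'(\xi)|^2$ at $\omega_j'$. Then

$$\int(1-e^{-t\omega^2})\,d\nu(\omega)=|W|-\iint p_t(x,y)\cos\{\xi\cdot(x-y)\}\,dx\,dy. \tag{4.14}$$

This lies between $\Theta(t)$ and $\Theta(t)+|W|\rho^2t$, where $\Theta(t)=|W|-\iint p_t$. Now $\Theta(t)$ is the integral over $x$ of the probability that Brownian motion from $x$ leaves $W$ by time $t$. That probability is at most $Ce^{-d(x)^2/(Ct)}$. By the exterior cone property, it is bounded away from zero when $d(x)\le t^{1/2}\le1$. So (4.14) lies between two positive multiples of $t^{1/2}$ for $t\le1$, uniformly in $|\xi|\le\rho$.

The upper bound implies $\nu(\lambda,\infty)\le C/\lambda$ for all $\lambda>0$. Consequently, frequencies outside $(t^{-1/2}/N,\,Nt^{-1/2}]$ contribute at most $Ct^{1/2}/N$ to (4.14). Choose $N$ large, and put $a=N^{-2}$ and $t=(N/\Omega)^2$. The lower bound gives $\nu(a\Omega,\Omega]\ge(C\Omega)^{-1}$ for large $\Omega$. Integrating against $f$ over $|\xi|\le\rho$ yields $\operatorname{tr}T'[f_2]\ge C^{-1}\Omega^{\alpha+1}$.

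By (4.13), the lower blocks $Q'(a,a^m\Omega)$, $m\ge1$, together contribute at least $-C\Omega$. Hence $\sum_{j\le k'}(T_{jj}'-1)\ge C^{-1}\Omega^{\alpha+1}$ for large $\Omega$, which is (2.3). □

**4.2. Proofs of Theorems 2.3 and 2.4.** We couple the coefficients with independent variables. Put $Z_j=V_j/T_{jj}^{1/2}$, let $R$ be their correlation matrix, and let $Y(z)=\log z^2-E\log Z_1^2$. Write $\gamma(r)$ for the covariance of $Y(Z)$ and $Y(Z')$ when $Z,Z'$ are jointly standard normal with correlation $r$.

Since $Y$ is even, its Hermite expansion shows that $\gamma$ is a series in $r^2,r^4,\ldots$ with nonnegative, summable coefficients. So $\gamma$ is continuous on $[-1,1]$, and

$$0\le\gamma(r)\le\gamma(1)r^2,\qquad\gamma(1)=\pi^2/2.$$

By Lemma 4.2, the restriction of $R$ to $Q_m$ has Frobenius norm at most $C2^{-m}\Omega$. Taking $a=2^{-m_0}$ and adding standard deviations over blocks, we obtain

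$$\Big[\operatorname{var}\sum_{0<u_j\le a}w_jY(Z_j)\Big]^{1/2}\le C\Omega\sum_{m\ge m_0}(m+1)2^{-m}. \tag{4.15}$$

On $Q(a,\Omega)$ the weights are bounded, and $\|R-I\|_F^2=o(k)$ by Lemma 4.2. On this block represent $Z$ as $SN$, where $S=R^{1/2}$ and $N$ has independent standard normal components. Since $|\lambda^{1/2}-1|\le|\lambda-1|$ for $\lambda\ge0$, we also have $\|S-I\|_F^2=o(k)$. Now

$$\operatorname{var}\sum_Qw_j\{Y(Z_j)-Y(N_j)\}=\sum_{j\ne l}w_jw_l\{\gamma(R_{jl})-2\gamma(S_{jl})\}+2\sum_Qw_j^2\{\gamma(1)-\gamma(S_{jj})\}.$$

The first sum is $o(k)$ by the Frobenius bounds. So is the second, because $\gamma$ is continuous and, for each $\eta>0$, only $o(k)$ indices have $S_{jj}<1-\eta$.

Lindeberg's theorem applies to $\sum_Qw_jY(N_j)$. Letting $m_0\to\infty$ and using (4.10) and (4.15), we find that $k^{-1/2}\sum_{j\le k}w_jY(Z_j)$ converges to $N(0,\pi^2/8)$, with convergence of variances. Since

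$$\hat\alpha-E\hat\alpha=-\sum w_jY(Z_j)\Big/\sum w_j^2,$$

Theorem 2.3 follows.

For Theorem 2.4, note that $\tilde\alpha$ is the zero of

$$U(s)=\sum_{j=1}^kw_je^{(s-\alpha)w_j}V_j^2.$$

For large $\Omega$ this function almost surely increases strictly from $-\infty$ to $\infty$. Since $\max|w_j|=O(\log k)$, for fixed $t$ we have

$$k^{-1/2}U(\alpha+tk^{-1/2})=k^{-1/2}\sum w_jV_j^2+\{t+o(1)\}\,k^{-1}\sum w_j^2V_j^2. \tag{4.16}$$

Because $\operatorname{cov}(V_j^2,V_l^2)=2T_{jl}^2$, the argument for (4.15) applies with $V_j^2$ in place of $Y(Z_j)$. With weights $w_j^2$, it shows that $\sum w_j^2V_j^2$ has standard deviation $O(\Omega)$. The mean of this sum is $\sum w_j^2+O(\Omega)$, by Lemma 4.2. Thus $k^{-1}\sum w_j^2V_j^2\to\frac14$ in probability.

On $Q$ write $V=(I+D)N$, where $D=T^{1/2}-I$, and let $\Lambda=\operatorname{diag}(w_j)$. Comparison of eigenvalues shows that both $\|D\|_F$ and $\|D^2\|_F$ are at most $\|T-I\|_F$. Also $\|D\Lambda D\|_F\le\max_Q|w_j|\,\|D^2\|_F$. Hence

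$$\operatorname{var}\sum_Qw_j(V_j^2-N_j^2)=2\|D\Lambda+\Lambda D+D\Lambda D\|_F^2=o(k).$$

As before, $k^{-1/2}\sum_{j\le k}w_j(V_j^2-T_{jj})\to N(0,\frac12)$.

By (4.12) and the identity $\sum w_j=0$, the quantity (4.16) converges to $N\{\frac12b(\alpha)\iota+\frac14t,\,\frac12\}$. It is nonnegative exactly when $k^{1/2}(\tilde\alpha-\alpha)\le t$. This proves Theorem 2.4. □

**4.3. Proof of Theorem 2.5.** Let $T^h$ be the version of $T$ computed from $I_hX$. We shall show that, on $Q(a,\Omega)$,

$$\|T^h-T\|_F\le Ch^2\Omega^3\qquad\text{whenever }h\Omega\le1. \tag{4.17}$$

Let $1<s\le2$. On a disc $U$ of radius $2h$, any $v\in H^s(U)$ is uniformly within $Ch^{s-1}|v|_{H^s(U)}$ of an affine function, where $|\cdot|_{H^s}$ is the Sobolev seminorm. This follows from the Bramble–Hilbert lemma for fractional orders [Dupont and Scott (1980), Section 6] and Sobolev embedding. Cover $W$ by discs of radius $h$ whose doubles have bounded overlap. Then (2.4) gives, for Schwartz functions $v$,

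$$\int_W|I_hv-v|^2\le Ch^{2s}\int|\xi|^{2s}|\hat v|^2.$$

For $g\in L^2(W)$ with $\|g\|=1$, define a signed measure $\mu$, of total mass zero, by $\int v\,d\mu=\int_Wg\,(I_hv-v)$. By duality and by Taylor's theorem, respectively,

$$\int|\xi|^{-2s}|\hat\mu|^2\le Ch^{2s},\qquad|\hat\mu(\xi)|\le Ch^2|\xi|^2. \tag{4.18}$$

Let $D_j=\int_W(I_hX-X)\phi_j$. Use the first bound in (4.18), with $s=1+\alpha/2$, for $|\xi|>\rho$, and the second for $|\xi|\le\rho$. This gives $\int f|\hat\mu|^2\le Ch^{\alpha+2}$. So the covariance matrix of the $D_j$ has operator norm at most $Ch^{\alpha+2}$. Its contribution to $\|T^h-T\|_F$ is at most $C\Omega(h\Omega)^{\alpha+2}\le Ch^2\Omega^3$.

For the cross-covariances, apply the Cauchy–Schwarz inequality to $\int f\hat\phi_j\overline{\hat\mu}$ on the same two regions, now with $s=2$. Taking the supremum over $g$ gives

$$\sum_l\operatorname{cov}(A_j,D_l)^2\le Ch^4\Big\{\int_{|\xi|\le\rho}|\xi|^2f|\hat\phi_j|^2+\int_{|\xi|>\rho}|\xi|^{-2\alpha}|\hat\phi_j|^2\Big\}.$$

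Sum over $j\in Q$. If $a\Omega/2\ge\rho$, use Lemma 4.1 for $|\xi|\le a\Omega/2$ and Plancherel's theorem elsewhere. The sum is at most

$$Ch^4(\Omega^{-3}+\Omega^{1-2\alpha}+\Omega^{2-2\alpha})\le Ch^4\Omega^{2-2\alpha}.$$

For $\omega_1\le\Omega<2\rho/a$ the same bound holds on enlarging $C$. After multiplication by $\Omega^{2\alpha+4}$ it becomes $Ch^4\Omega^6$, which proves (4.17).

The condition $k^3h^4\to0$ is equivalent to $h^2\Omega^3\to0$. Apply (4.17) to the blocks $Q(a,\Omega')$ with $\Omega'\le\Omega$. Uniformly over these blocks,

$$\|T^h-T\|_F=o(1),\qquad\sum|T_{jj}^h-T_{jj}|\le o(1)\,\Omega'.$$

In particular $\max_{j\le k}|T_{jj}^h-T_{jj}|\to0$. So the bounds of Lemma 4.2 and the limits of Lemma 4.6 hold for $T^h$, on indices up to $k$. The new coefficients are jointly normal with zero mean, since $I_h$ reproduces constants. These are the only properties of the coefficients used in proving Theorems 2.2–2.4. □

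## REFERENCES

ADLER, R. J. (1981). *The Geometry of Random Fields*. Wiley, New York.

BROWN, R. M. (1993). The trace of the heat kernel in Lipschitz domains. *Trans. Amer. Math. Soc.* **339** 889–900.

CASTRUCCIO, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

CHAN, G., HALL, P. and POSKITT, D. S. (1995). Periodogram-based estimators of fractal properties. *Ann. Statist.* **23** 1684–1711.

CHAN, G. and WOOD, A. T. A. (2000). Increment-based estimators of fractal dimension for two-dimensional surface data. *Statist. Sinica* **10** 343–376.

CHRISTIANSON, H. and TOTH, J. A. (2021). Non-concentration and restriction bounds for Neumann eigenfunctions of piecewise $C^\infty$ bounded planar domains. arXiv:2012.15237.

DAHLHAUS, R. and KÜNSCH, H. (1987). Edge effects and efficient parameter estimation for stationary random fields. *Biometrika* **74** 877–882.

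DAVIES, E. B. (1989). *Heat Kernels and Spectral Theory*. Cambridge Univ. Press.

DAVIES, S. and HALL, P. (1999). Fractal analysis of surface roughness by using spatial data. *J. Roy. Statist. Soc. Ser. B* **61** 3–37.

DUPONT, T. and SCOTT, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34** 441–463.

FRANK, R. L. and LARSON, S. (2024). Riesz means asymptotics for Dirichlet and Neumann Laplacians on Lipschitz domains. arXiv:2407.11808.

GEL'FAND, I. M. and SHILOV, G. E. (1964). *Generalized Functions* **1**. Academic Press, New York.

GNEITING, T., ŠEVČÍKOVÁ, H. and PERCIVAL, D. B. (2012). Estimators of fractal dimension: assessing the roughness of time series and spatial data. *Statist. Sci.* **27** 247–277.

GRISVARD, P. (1985). *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston.

GUYON, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. *Biometrika* **69** 95–105.

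IVRII, V. (1980). Second term of the spectral asymptotic expansion of the Laplace–Beltrami operator on manifolds with boundary. *Funct. Anal. Appl.* **14** 98–106.

LIM, C. Y. and STEIN, M. (2008). Properties of spatial cross-periodograms using fixed-domain asymptotics. *J. Multivariate Anal.* **99** 1962–1984.

MOSCO, U. (1969). Convergence of convex sets and of solutions of variational inequalities. *Adv. Math.* **3** 510–585.

NETRUSOV, YU. and SAFAROV, YU. (2005). Weyl asymptotic formula for the Laplacian on domains with rough boundaries. *Comm. Math. Phys.* **253** 481–509.

ROBINSON, P. M. (1995). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* **23** 1630–1661.

SHAQFA, M., CHOI, G. P. T., ANCIAUX, G. and BEYER, K. (2024). Disk harmonics for analysing curved and flat self-affine rough surfaces and the topological reconstruction of open surfaces. arXiv:2403.07001.

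SIMAS, A. B. and WALLIN, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

SOLIN, A. and SÄRKKÄ, S. (2020). Hilbert space methods for reduced-rank Gaussian process regression. *Stat. Comput.* **30** 419–446.

STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.

STRANG, G. (1999). The discrete cosine transform. *SIAM Rev.* **41** 135–147.

VAN WYK, H.-W., GUNZBURGER, M., BURKARDT, J. and STOYANOV, M. (2014). Power-law noises over general spatial domains and on non-standard meshes. arXiv:1410.4755.

WENDLAND, H. (2005). *Scattered Data Approximation*. Cambridge Univ. Press.

WU, W.-Y., LIM, C. Y. and XIAO, Y. (2013). Tail estimation of the spectral density for a stationary Gaussian random field. *J. Multivariate Anal.* **116** 74–91.
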